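# THE CONVERGENCE RADIUS OF ITERATIVE TRIMMING IN MIXED LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iteratively learning from the best (ILFB) repeatedly refits a model on the samples that it currently explains best. We determine how close to one component of a mixed linear regression this procedure has to start. Let the component have weight $p$ and lie at distance $\Delta$ from the others. Existing guarantees need the initial error and the noise level $\sigma$ to be $O(p\Delta)$. We prove that with $n\gtrsim d/p$ samples in dimension $d$, reused in every iteration, the convergence radius has order

$$\Delta\cdot\min\Big\{\sqrt p,\ \ p\Big(\frac{pn}{d\log(epn/d)}\Big)^{1/4}\Big\}.$$

Both terms, including the logarithm, have matching lower bounds. Noise of the same order is tolerated, as are some adversarial responses. We also show that the worst-case asymptotic bias has order $\sigma^3/(p\Delta^2)$. Earlier bounds scaled as $\sigma$ and $\sigma^{3/2}$.

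## 1 INTRODUCTION

Our starting point is Theorem 1 of *Iteratively Learning from the Best*, cited below as [ILFB]. It shows that trimming and refitting can extract one component of a regression mixture without modelling the others. This is most useful when the component is a small part of the data, but the guarantee is weakest there. With $m$ equally likely components, the initial error and the noise must both be $O(\Delta/m)$. The theorem also uses fresh samples in every round, and it leaves an error of order $\sigma$ however large the sample is. We ask which of these limitations belong to the algorithm.

**Main idea**  Earlier proofs bound the number of wrongly selected samples. Beyond distance $p\Delta$, most selected samples can be wrong, so counting them stops being useful. Their contributions to the update, however, nearly cancel. Informally, a component of weight $w$ at distance $u$ attracts the iterate with strength $w/u^2$. The target therefore dominates while $p/u^2\gg1/\Delta^2$, that is, up to $u\asymp\sqrt p\,\Delta$. The least squares step can be badly conditioned in this region, so we control the iterates through the level sets of the trimmed loss. With few samples, random wells in the loss overcome the attraction and give the second term of the radius.

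### OUR RESULTS AND PAPER OUTLINE

**(1) Convergence (Section 4):** We prove linear convergence from every point within the radius above, without sample splitting.

**(2) Tightness (Section 5):** We give matching lower bounds for the radius, the large-sample noise tolerance, the bias, and the length of the initial slow phase.

The table compares orders of magnitude for small $p$.

| | samples | radius | noise | bias as $n\to\infty$ |
|---|---|---|---|---|
| [ILFB], Theorem 1 | $d\log d/p$ per round | $p\Delta$ | $p\Delta$ | $\sigma$ |
| Shen & Sanghavi (2019a) | $d\log d$, for fixed $p$ | $p\Delta$ | $p\Delta$ | $\sigma^{3/2}/\Delta^{1/2}$, for fixed $p$ |
| Shen & Sanghavi (2019b) | $d\log\log d/p$ | $p\Delta$ | $0$ | – |
| Ours, fewest samples | $d/p$ | $p\Delta$ | $p\Delta$ | $\sigma^3/(p\Delta^2)$ |
| Ours, largest radius | $d\log(e/p)/p^3$ | $\sqrt p\,\Delta$ | $\sqrt p\,\Delta$ | $\sigma^3/(p\Delta^2)$ |

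## 2 RELATED WORK

**Iterative trimming**  The objective is the least trimmed squares criterion of Rousseeuw (1984). The iteration and its descent property are the concentration steps of Rousseeuw & Van Driessen (2006). Bhatia et al. (2015) analyze it for a small fraction of corrupted responses. The closest works, and the strongest we know for this algorithm on mixtures, are the three in the table. The last of them allows corrupted responses and proves superlinear local convergence without noise. None proves a lower bound on the radius or the bias.

**Mixed linear regression**  Li & Liang (2018) refine a warm start of radius $O(p\Delta)$ using a gravitational potential, and the picture of competing attractions comes from their work. Chen et al. (2020) allow a much weaker warm start by using an oscillating objective. Kwon & Caramanis (2020) analyze EM when all components are well initialized. Cao et al. (2027) learn the joint law without initialization, at a large polynomial cost. These algorithms differ from ILFB, and our lower bounds do not apply to them.

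**Random landscapes**  Our lower bound adapts two ideas from random graphs. Frieze (1990) strengthens a weak second moment estimate by concentration. The overlap gap arguments of Gamarnik & Sudan (2014) and Rahman & Virág (2017) exclude tuples of good solutions at prescribed distances.

## 3 ITERATIVELY LEARNING FROM THE BEST (ILFB)

Given samples $(x_i,y_i)_{i\le n}$ and an integer $k=\tau n$, define

$$Q_S(\theta)=\frac1n\sum_{i\in S}(y_i-x_i^\top\theta)^2,\qquad L(\theta)=\min_{|S|=k}Q_S(\theta).$$

A set attaining the minimum is *admissible* at $\theta$. It consists of $k$ samples with the smallest absolute residuals.

**Algorithm**  Start from $\theta_0$. In round $t$, choose any set $S_t$ admissible at $\theta_t$, and let $\theta_{t+1}=\arg\min_\theta Q_{S_t}(\theta)$.

**Comments**  In our model the minimizer is almost surely unique when $k\ge d$. The loss then strictly decreases whenever the iterate moves, so every run ends at a fixed point. Convexity gives $L\le Q_{S_t}\le L(\theta_t)$ on the segment $[\theta_t,\theta_{t+1}]$. Hence

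$$\text{the polygonal path }\theta_t,\theta_{t+1},\dots\text{ stays in }\{L\le L(\theta_t)\}.\tag{1}$$

## 4 ILFB FOR MIXED LINEAR REGRESSION

**Statistical setting**  Let $d\ge2$ and

$$y_i=x_i^\top\beta_i+\sigma\nu_i,$$

where the $x_i\sim\mathcal N(0,I_d)$ and $\nu_i\sim\mathcal N(0,1)$ are independent and the $\beta_i$ are deterministic. There are $N=pn\ge d$ *good* samples, with $\beta_i=\theta^\star$. The others are *bad*, and satisfy $\|\beta_i-\theta^\star\|\ge\Delta$. Neither the number of components nor their norms are restricted. After seeing the data, an adversary may replace $q$ responses.

Fix $\alpha\in(0,1/2)$. The constants $c,C,c_0,\dots$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\alpha$. For any $D\ge d\log(eN/d)$, put

$$\eta=\sqrt{\frac DN}+\frac qN\log\frac{en}q,\qquad \rho_\star=\Delta\min\Big\{\sqrt p,\frac p{\sqrt\eta}\Big\},$$

$$\kappa=1+\frac\sigma{p\Delta},\qquad \mathcal E=\sigma\kappa^2\eta+\frac{\sigma^3}{p\Delta^2}.$$

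The second term of $\eta$ is zero when $q=0$.

**Theorem 1 (local linear convergence).** *There are constants $c_0,C>0$ with the following property. Suppose that*

*(C1) $\alpha p\le\tau\le(1-\alpha)p$;*

*(C2) $\eta\le c_0^2$;*

*(C3) $\sigma\le c_0\rho_\star$.*

*Then, with probability at least $1-e^{-D}$, the following hold simultaneously for all runs of ILFB. Write $\delta_t=\|\theta_t-\theta^\star\|$.*

*(a) If $\delta_0\le\delta\le c_0\rho_\star$ and $0<\xi\le\delta$, then*

$$\delta_t\le2\xi+C\mathcal E\qquad\text{for all }\ t\ge C\Big[\Big(\frac\delta{p\Delta}\Big)^3+\kappa^3\log\frac{2\delta}\xi\Big].$$

*(b) Whenever $\delta_t+\sigma\le c_0p\Delta$,*

$$\delta_{t+1}\le\Big(1-\frac1C\Big)\delta_t+C\mathcal E\qquad\text{and}\qquad\delta_{t+1}\le C\Big(\frac{\delta_t+\sigma}{p\Delta}+\eta\Big)\delta_t+C\sigma.$$

Condition (C1) treats $\tau/p$ as a constant, as does the proof in [ILFB] (see its Lemma 5). For $q=0$ and the smallest $D$, condition (C2) asks only for $n\ge Cd/p$. This is optimal in order, because $d$ good samples are needed even when labels are known.

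Part (b) covers the region of the earlier theorems. There the error floor $\mathcal E$ consists of a cubic bias and, for $q=0$, the labelled-data rate $\sigma\sqrt{d/N}$ times $\sqrt{\log(eN/d)}$. Part (a) extends convergence to the larger region. For $m$ balanced components and $n\gtrsim m^3d\log m$, both the radius and the tolerated noise grow from $\Delta/m$ to $\Delta/\sqrt m$.

The proof is in Appendices A and B.

## 5 TIGHTNESS OF THE GUARANTEE

**Theorem 2 (matching lower bounds).** *Assume (C1), $q=0$ and $D=d\log(eN/d)$. Let $p$ and $\eta$ be at most a sufficiently small constant $c_2$. For each statement below, there is a mixture with at most $C$ components for which it holds with probability at least $1-e^{-cD}$.*

*(a) Radius. Let $\sigma=0$. There is a starting point with $\delta_0\le C\rho_\star$ from which every run has $\delta_t\ge\rho_\star$ for all $t$.*

*(b) Bias and noise. Let $0<\sigma\le c\Delta$, and let $n$ be large enough that $p\eta\le c\min\{\sigma/\Delta,p\}^2$. Every fixed point $\theta$ satisfies*

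$$\|\theta-\theta^\star\|\ge c\min\{\sigma^3/(p\Delta^2),\ \Delta\}.$$

*If $\sigma\ge C\sqrt p\,\Delta$, no fixed point lies within $c\Delta$ of $\theta^\star$.*

*(c) Iterations. Let $\sigma=0$. Every run with $p\Delta\le\delta_0\le c_0\rho_\star$ needs at least $c(\delta_0/(p\Delta))^3$ rounds to halve its error.*

Thus, for $1\le h\le p^{-1/2}$, the sample size needed for a radius of order $hp\Delta$ has order $(d/p)h^4\log(eh)$. No sample size gives a radius of larger order than $\sqrt p\,\Delta$. Part (b) proves the inconsistency that [ILFB] observed in simulations, and identifies its size.

The proof is in Appendix C.

## 6 DISCUSSION

*(1)* The previously known radius $p\Delta$ is the right one at $n\asymp d/p$. Additional data enlarge it until the attraction of the other components takes over.

*(2)* Our radius concerns convergence from every point of a ball. When $\rho_\star\ll\sqrt p\,\Delta$, the starting point in Theorem 2(a) depends on the data. An independent starting point might do better in that range. The limit $\sqrt p\,\Delta$ holds even for a deterministic starting point.

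*(3)* We have not optimized constants. When $p$ is close to one, our improvements concern the bias and the sample size, not the radius.

## REFERENCES

[ILFB] *Iteratively learning from the best.* Manuscript; an early version of Shen & Sanghavi (2019a).

K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. NeurIPS, 2015.

Y. Cao, H. Qi, H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967, 2027.

S. Chen, J. Li, Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. STOC, 2020.

A. Frieze. On the independence number of random graphs. Discrete Mathematics, 1990.

D. Gamarnik, M. Sudan. Limits of local algorithms over sparse random graphs. ITCS, 2014.

T. Klein, E. Rio. Concentration around the mean for maxima of empirical processes. Annals of Probability, 2005.

J. Kwon, C. Caramanis. EM converges for a mixture of many linear regressions. AISTATS, 2020.

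Y. Li, Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. COLT, 2018.

M. Rahman, B. Virág. Local algorithms for independent sets are half-optimal. Annals of Probability, 2017.

P. Rousseeuw. Least median of squares regression. JASA, 1984.

P. Rousseeuw, K. Van Driessen. Computing LTS regression for large data sets. Data Mining and Knowledge Discovery, 2006.

Y. Shen, S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. ICML, 2019a.

Y. Shen, S. Sanghavi. Iterative least trimmed squares for mixed linear regression. NeurIPS, 2019b.

## A CONCENTRATION OF THE SELECTED SAMPLES

The algorithm is equivariant under translation and scaling, so we take $\theta^\star=0$ and $\Delta=1$ in all proofs. We assume throughout that $\eta$ is below a small constant. Put $\varepsilon=d/N\le\eta^2$.

### A.1 HELPFUL LEMMAS

Let $z_i=(x_i,\nu_i)$ and $\bar\beta_i=(\beta_i,0)$. For $w\in\mathbb R^{d+1}$ let $R_i(w)=z_i^\top(\bar\beta_i-w)$. At $w=(\theta,-\sigma)$ this is the uncorrupted residual of $\theta$.

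Fix an index set $I$. For $r>0$ and a unit vector $U\in\mathbb R^{d+3}$, define

$$V_i=(1,R_i(w)/r,z_i),\qquad f_i(w,r;U)=(U^\top V_i)^2\,\mathbf 1\{|R_i(w)|\le r\},$$

$$M(w,r)=\sum_{i\in I}V_iV_i^\top\mathbf 1\{|R_i(w)|\le r\}.$$

If $v$ is a unit vector along the last $d+1$ coordinates of $U$, then

$$f_i\le\big(2+(z_i^\top v)^2\big)\mathbf 1\{|R_i(w)|\le r\}.\tag{2}$$

Call $(w,r)$ *light* if $\sum_{i\in I}r/\|\bar\beta_i-w\|\le\Lambda N$. Constants in this subsection may depend on the constant $\Lambda$.

**Lemma 3.** *For a unit vector $v$ and a function $f\ge0$,*

$$\mathbb E\big[e^{(z_i^\top v)^2/4}f(R_i(w))\big]\le\|\bar\beta_i-w\|^{-1}\int f.$$

*Proof.* Write $s=\|\bar\beta_i-w\|$ and $R_i=sZ$. Then $z_i^\top v=\varrho Z+\sqrt{1-\varrho^2}Z'$ for an independent standard normal $Z'$, so $(z_i^\top v)^2\le Z^2+Z'^2$. Finally, $\mathbb Ee^{Z'^2/4}=\sqrt2$ and $\mathbb E[e^{Z^2/4}f(sZ)]\le(s\sqrt{2\pi})^{-1}\int f$. ∎

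Say that $(w,r)$ is *$\gamma$-close* to $(w',r')$ if $\|w-w'\|\le\gamma r'$ and $|r-r'|\le\gamma r'$.

**Lemma 4 (perturbation).** *Fix a light pair $(w',r')$ and $0<\gamma\le1/2$. Consider*

$$\Omega=\sum_{i\in I}|f_i(w,r;U)-f_i(w',r';U)|.$$

*For each fixed $U$ and $\gamma$-close pair $(w,r)$, we have $\mathbb E\Omega\le C\gamma N$. With probability at least $1-e^{-y}$, the supremum of $\Omega$ over all such $U,w,r$ is at most $C(\gamma N+d+y)$.*

*Proof.* Take $v$ as in (2) and a unit vector $v'$ along $w-w'$. Put

$$T_i=1+\max\{|z_i^\top v|,|z_i^\top v'|\},\qquad\chi_i=\mathbf 1\{|R_i(w')|\le r'\},\qquad\ell_i=\frac{\big||R_i(w')|-r'\big|}{\gamma r'}.$$

If both pairs select $i$, the two values of $R_i/r$ differ by at most $\gamma T_i$, so the $i$-th term of $\Omega$ is at most $4\gamma\chi_iT_i^2$. If exactly one selects $i$, then $\ell_i\le T_i$, and the term is at most $4T_i^2\le4(2T_i^2-\ell_i^2)_+$. With

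$$J_i(x)=\gamma\chi_i(1+x)+(4+4x-\ell_i^2)_+,$$

we conclude that

$$\Omega\le8\sum_iJ_i((z_i^\top v)^2)+8\sum_iJ_i((z_i^\top v')^2).$$

Fix $v$, and write $X=z_i^\top v$ and $J=J_i(2X^2)$. We have $J\le5+9X^2$ and $\mathbf 1\{\ell_i^2\le4+8X^2\}\le e^{(4+8X^2-\ell_i^2)/100}$. Therefore

$$e^{J/100}-1\le\tfrac J{100}e^{J/100}\le Ce^{X^2/4}\big(\gamma\chi_i+e^{-\ell_i^2/100}\big).$$

The last factor, as a function of $R_i(w')$, has integral $O(\gamma r')$. Lemma 3, independence and lightness give

$$\mathbb E\exp\Big(\tfrac1{100}\sum_iJ_i(2(z_i^\top v)^2)\Big)\le e^{C\gamma N}.\tag{3}$$

Jensen's inequality proves the first claim.

For the second, note that $\sum_iJ_i((z_i^\top v)^2)$ is a maximum, over subsets of $I$, of a constant plus a positive semidefinite quadratic form in $v$. The supremum of such a form on the sphere is at most twice its maximum on a $1/4$-net. The supremum of the sum is thus at most the maximum of $\sum_iJ_i(2(z_i^\top v)^2)$ over $9^{d+1}$ fixed vectors. Apply (3), Markov's inequality and a union bound. ∎

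**Lemma 5 (uniform concentration).** *Let $\mathcal P$ be a set of light pairs whose diameter is at most $\Lambda\varepsilon^{-2}\inf_{\mathcal P}r$. With probability at least $1-e^{-D}/3$, we have $\|M-\mathbb EM\|\le C\sqrt{ND}$ throughout $\mathcal P$.*

*Proof.* Choose a net in $\mathcal P$ with mesh $\varepsilon\inf r$ and size at most $(1+2\Lambda\varepsilon^{-3})^{d+2}\le e^{CD}$. By (2) and Lemma 3, $\sum_i\mathbb Ef_i^j\le Cj!\,4^jN$ for all $j\ge1$. Apply Bernstein's inequality with a union bound over this net and a $1/4$-net of vectors $U$. At the net points, the deviation is at most $C(\sqrt{ND}+D)$.

Now apply Lemma 4 at each net point, with $\gamma=\varepsilon$ and $y=CD$. Moving off the net changes $M$ and $\mathbb EM$ by at most $C(\varepsilon N+D)\le CD$. Since $D\le N$, the claim follows. ∎

### A.2 THE QUANTITIES IN ONE UPDATE

For a standard normal $Z$, let $P(x)=\Pr(|Z|\le x)$ and $g(x)=\mathbb E[Z^2\mathbf 1\{|Z|\le x\}]$. Then $P(x)\le x$ and $g(x)\le x^3$. We also have $P(x)\ge0.4x$ on $[0,2]$, and $g(x)\asymp x^3$ on bounded intervals. Define

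$$A=\frac1n\sum_{\rm bad}\frac1{\|\beta_i\|}\le1,\qquad s(u)=\sqrt{u^2+\sigma^2},\qquad a(u)=\frac p{p+As(u)}.$$

At a point $\theta$, write $s=s(\|\theta\|)$, $a=a(\|\theta\|)$, $v_i=\beta_i-\theta$ and $s_i^2=\|v_i\|^2+\sigma^2$. For an admissible $S$, let $r$ be its largest absolute residual, and set

$$G=\frac1n\sum_{i\in S}x_i(y_i-x_i^\top\theta),\qquad H=\frac1n\sum_{i\in S}x_ix_i^\top.$$

Then $\nabla Q_S(\theta)=-2G$, and the next iterate is $\theta+H^{-1}G$.

**Lemma 6.** *Assume (C1). There is a constant $c_1$ such that, with probability at least $1-e^{-D}$, the following holds for every $\theta$ with $0<s\le\rho_1:=\min\{c_1,p/\varepsilon\}$ and every admissible $S$. We have $r\asymp as$, $r\le1$, and*

$$\tau=\frac1n\sum_iP(r/s_i)+O(p\eta),\qquad L(\theta)=\frac1n\sum_is_i^2g(r/s_i)+O(r^2p\eta),\tag{4}$$

$$G=\frac1n\sum_ig(r/s_i)v_i+O(rp\eta),\tag{5}$$

$$H=\frac1n\sum_i\Big[P(r/s_i)I_d-(P-g)(r/s_i)\frac{v_iv_i^\top}{s_i^2}\Big]+O(p\eta).\tag{6}$$

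*The errors are in Euclidean and operator norm.*

*Proof.* Choose $C_1\ge10$ with $P(C_1/2)\ge1-\alpha/2$. Set $c_1=1/C_1$, $r_-=\alpha as/4$ and $r_+=C_1as\le1$. Every bad sample satisfies $\|\beta_i\|/2\le s_i\le2\|\beta_i\|$.

**Step I: concentration.** Let $M$ be formed from all samples, and let $M^{\rm obs}$ be its version with the observed responses. We claim that, uniformly in $\theta$ and $r'\in[r_-,r_+]$,

$$\|M^{\rm obs}(w,r')-\mathbb EM(w,r')\|\le CN\eta,\qquad w=(\theta,-\sigma).\tag{7}$$

The contribution of the good samples is unchanged when $(w,r')$ is divided by $s$. The rescaled pairs have $\|w\|=1$ and $r'\in[\alpha\varepsilon/8,C_1]$, so Lemma 5 applies.

For the bad samples, apply Lemma 5 with $\varepsilon p\le r'\le\max\{\varepsilon p,r_+\}$. These pairs are light because $Aas\le p$, and their diameter is $O(p/\varepsilon)$. If $r'<\varepsilon p$, then (2) gives $\|M(w,r')\|\le3\|M(w,\varepsilon p)\|$ for this group. Both expectations have norm $O(\varepsilon N)$ by Lemma 3, so the deviation is again $O(\sqrt{ND})$.

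Corrupting a set $E$ of $q$ responses changes $M$ by at most $4q+2\|Z_E\|^2$, where $Z_E$ has rows $z_i$, $i\in E$. The standard Gaussian bound is $\Pr(\|Z_E\|>\sqrt q+\sqrt{d+1}+y)\le e^{-y^2/2}$. A union bound over $E$ shows that the change is at most $C(q\log(en/q)+D)$, except with probability $e^{-D}/3$. This proves (7).

**Step II: the threshold.** The expected fraction of absolute residuals below $r_-$ is at most

$$pr_-/s+2Ar_-\le\alpha p/2.$$

If $As\le p$, the expected fraction below $r_+$ is at least $pP(C_1/2)\ge(1-\alpha/2)p$. If $As>p$, it is at least $Ar_+/5\ge C_1p/10\ge p$. The top left entry of (7), together with (C1), now gives $r_-<r\le r_+$.

**Step III: the selected set.** In the positive semidefinite order, $\sum_{i\in S}V_iV_i^\top$, formed with the observed residuals, lies between $\lim_{r'\uparrow r}M^{\rm obs}(w,r')$ and $M^{\rm obs}(w,r)$. Since $\mathbb EM$ is continuous in $r'$, this sum also satisfies (7), however ties are broken.

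Given $R_i$, the vector $x_i$ has mean $R_iv_i/s_i^2$ and covariance $I_d-v_iv_i^\top/s_i^2$. Reading off the blocks of $\mathbb EM$ gives (4)–(6). ∎

## B PROOF OF THEOREM 1

We work on the event of Lemma 6. Constants in Steps I–III do not depend on $c_0$, which we take sufficiently small. Consider $u=\|\theta\|\le2c_0\rho_\star$, so that $s\le3c_0\rho_\star\le\rho_1$. Put $\mu(u)=pa(u)^3$, and note that $\mu(u)/8\le\mu(2u)\le\mu(u)$.

If $s=0$, at least $N-q\ge k$ residuals vanish and $\theta=0$ is fixed. In the estimates below we therefore take $s>0$.

**Step I: the gradient is almost radial.** Each bad sample has $g(r/s_i)\|v_i\|\le r^3/s_i^2\le4r^3$. By (5) and $r\asymp as$,

$$G=-\lambda\theta+\zeta,\qquad\lambda=pg(r/s)\asymp\mu(u),\qquad\|\zeta\|\le C(r^3+rp\eta)\le C\mu(u)h(u),\tag{8}$$

where

$$h(u)=s^3/p+s(1+s/p)^2\eta.$$

The definition of $\rho_\star$ and (C2)–(C3) give $h(u)\le29c_0^2s$ and $h(0)=\mathcal E\le5c_0^2\sigma$. Treating $u\ge\sigma$ and $u\le\sigma$ separately yields

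$$h(u)\le42c_0^2u+3\mathcal E.\tag{9}$$

Set $u_\star=\mathcal E/(5c_0^2)\le\sigma$. Then

$$\|\zeta\|\le Cc_0^2\,\mu(u)(u+u_\star).\tag{10}$$

Equations (4) and (6) also give $\|H\|\le Cp$.

**Step II: a barrier.** We show that, for every $T>0$ with $u_\star\le T\le c_0\rho_\star$,

$$\max_{\|\theta\|\le T}L(\theta)<\min_{\|\theta\|=2T}L(\theta).\tag{11}$$

The function $L$ is a minimum of finitely many quadratics. Along a smooth curve it is locally Lipschitz, and its derivative is almost everywhere the inner product of $-2G$ with the velocity.

Along a ray from the origin, (8) and (10) show that the derivative is at least $c\mu(u)u$ for $u\ge u_\star/2$. On $[0,u_\star]$ we have $\mu(u)\asymp\mu(u_\star)$, because $u_\star\le\sigma$. So $L$ loses at most $Cc_0^2\mu(u_\star)u_\star^2$ on $[0,u_\star/2]$, and gains at least $c\mu(u_\star)u_\star^2$ on $[u_\star/2,u_\star]$. Its maximum over $[0,T]$ on each ray is therefore attained at $T$.

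From radius $T$ to radius $2T$, the loss increases by at least $c\mu(T)T^2$. Along a great circle of radius $2T$, only $\zeta$ contributes to the derivative. The oscillation of $L$ on that sphere is thus at most $Cc_0^2\mu(T)T^2$. This proves (11).

By (1), once an iterate has norm at most $T$, all later iterates have norm less than $2T$.

**Step III: halving the error.** Take $T$ as above, and suppose that an iterate has norm at most $T$. On the annulus $T/2\le\|\theta\|\le2T$ we have $\|G\|\asymp\mu(T)T$. The oscillation of $L$ on this annulus is therefore at most $C\mu(T)T^2$. Every iterate in the annulus satisfies

$$L(\theta_{t+1})\le Q_{S_t}\Big(\theta_t+\frac G{\|H\|}\Big)\le L(\theta_t)-\frac{\|G\|^2}{\|H\|}\le L(\theta_t)-\frac{c\mu(T)^2T^2}p.$$

The iterates cannot cross the outer boundary. Hence one of them has norm below $T/2$ within

$$Cp/\mu(T)\le C\big(\kappa^3+(T/p)^3\big)$$

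rounds.

**Putting things together.** Let $T_f=\max\{\xi,u_\star\}$. Apply Step III with $T=\delta,\delta/2,\dots$ for as long as $T>T_f$. There are at most $\log_2(2\delta/\xi)$ such stages, and the terms $(T/p)^3$ sum geometrically. Within the time stated in (a), some iterate thus has norm at most $T_f$. By Step II, all later iterates have norm at most $2T_f\le2\xi+2u_\star$. This proves (a).

For (b), we have $s\le c_0p$, so $a\asymp1$ and $\lambda\asymp p$. Each matrix in the sum (6) dominates $g(r/s_i)I_d$. Therefore

$$\tfrac23\lambda I_d\preceq H\preceq CpI_d,\qquad\|I_d-\lambda H^{-1}\|\le1-c.$$

The next iterate is $(I_d-\lambda H^{-1})\theta+H^{-1}\zeta$, and $\|H^{-1}\zeta\|\le Ch(u)$. The first inequality follows from (9).

The next iterate also equals $H^{-1}((H-\lambda I_d)\theta+\zeta)$. In (6), the bad samples contribute a matrix of norm $O(s)$. Along $\theta$, the good samples contribute the eigenvalue $\lambda+p(P-g)(r/s)\,\sigma^2/s^2$. Consequently,

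$$\|(H-\lambda I_d)\theta\|\le p\sigma+C(s+p\eta)u.$$

Since $h(u)\le C(s/p+\eta)(u+\sigma)$, the second inequality follows. ∎

## C PROOF OF THEOREM 2

We again work on the event of Lemma 6. All bad components below are unit vectors, so $A=1-p$ and $r\asymp\min\{s,p\}$. For part (a) we distinguish $\eta<B^2p$ from $\eta\ge B^2p$. The large constant $B$ is chosen in Section C.2, and $c_2$ is chosen afterwards.

### C.1 THE RADIUS WITH MANY SAMPLES

Suppose that $\eta<B^2p$. Then $\sqrt p/B\le\rho_\star\le\sqrt p$. Also $p/\varepsilon\ge p/\eta^2\ge1$, so $\rho_1=c_1$. Place all bad samples at $e_1$.

For $\sqrt p\le\|\theta\|\le2\sqrt p$, we have $r\asymp p$ and $r/s_i=O(\sqrt p)$. Substitute

$$P(x)=\sqrt{2/\pi}\,x\,(1+O(x^2)),\qquad g(x)=\sqrt{2/\pi}\,\tfrac{x^3}3(1+O(x^2))$$

into (4) and eliminate $r$. This gives

$$L(\theta)=\frac{\pi\tau^3}{6\,\Phi(\theta)^2}\big(1+O(p+\eta)\big),\qquad\Phi(\theta)=\frac p{\|\theta\|}+\frac{1-p}{\|e_1-\theta\|}.$$

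On the sphere $\|\theta\|=\sqrt p$ we have $\Phi\le1+2\sqrt p+O(p)$. At $\theta_0=2\sqrt p\,e_1$ we have $\Phi=1+\frac52\sqrt p+O(p)$. For small $p$, the loss on the whole sphere therefore exceeds $L(\theta_0)$. By (1), a run from $\theta_0$ stays outside that sphere.

### C.2 THE RADIUS WITH FEW SAMPLES

Suppose that $\eta\ge B^2p$, so that $\rho_\star=p/\sqrt\eta$. We will choose a small $\gamma$, a large integer $K$, a large $B$, and a small $c_2$, in that order. The constants $c,C$ in this subsection do not depend on these choices. Taking $c_2$ small makes both $N/d$ and $D$ large.

Split the bad samples as evenly as possible among the $K$ vectors

$$\cos(\pi l/K)e_1+\sin(\pi l/K)e_2,\qquad l=1,\dots,K.$$

Put $\rho=B\rho_\star$ and $\omega=p/\rho=\sqrt\eta/B$. For small $c_2$,

$$p\le\omega^2,\qquad\rho\le\omega,\qquad\eta\le\omega\le\frac1{6K},\qquad3\rho\le\rho_1.$$

Let $\mathcal B$ be the ball of radius $\rho$ about $2\rho e_1$. We show that some run never leaves $\mathcal B$, which proves (a).

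Define $r_0\asymp p$ by $P(r_0)=\tau$. Writing $R_i(\theta)$ for the residual, set

$$\varphi_i(\theta)=\big(1-R_i(\theta)^2/r_0^2\big)_+,\qquad F=\sum_i\varphi_i,\qquad X=F-\mathbb EF.$$

**Step I: fixing the threshold.** For $\theta\in\mathcal B$ and $r'\asymp p$,

$$\frac1n\sum_iP(r'/s_i)=P(r')+O(p\omega).$$

Indeed, good samples have $s_i\ge\rho$ and bad samples have $s_i=1+O(\rho)$. With (4), this gives $|r-r_0|\le Cp\omega$.

Let $S^0=\{i:|R_i|\le r_0\}$. Since $as=p(1+O(\omega))$ and $r_0=\tau\sqrt{\pi/2}\,(1+O(p^2))$, we have $r_0\in[r_-,r_+]$. So (7) gives $\big||S^0|-k\big|\le CN\omega$. An admissible $S$ and the set $S^0$ are nested, and the absolute residuals in their difference lie between $r$ and $r_0$. Therefore

$$\frac{nL(\theta)}{r_0^2}-k+F(\theta)=\sum_{i\in S\triangle S^0}\Big|1-\frac{R_i^2}{r_0^2}\Big|=O(N\omega^2).$$

Next, $\mathbb E\varphi_i=\psi(r_0/s_i)$, where $\psi(x)=P(x)-g(x)/x^2$ has derivative $2g(x)/x^3\le2$. Thus, on $\mathcal B$,

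$$\|\nabla\mathbb EF\|\le C(Np/\rho^2+np)\le CN\omega^2/p.$$

Combining the last two displays, for $\theta,\theta'\in\mathcal B$,

$$L(\theta)\le L(\theta'),\quad\|\theta-\theta'\|\le K^3r_0\quad\Longrightarrow\quad X(\theta)\ge X(\theta')-\frac{CK^3}{B^2}N\eta.\tag{12}$$

**Step II: correlations.** A bad sample has $\mathbb E\varphi_i^2\asymp p$ and $(\mathbb E\varphi_i)^2=O(p^2)$. A good sample has $\mathbb E\varphi_i=O(\omega)$. Hence, on $\mathcal B$,

$$cN\le\operatorname{Var}X(\theta)\le\sum_i\mathbb E\varphi_i(\theta)^2\le CN.\tag{13}$$

We claim that

$$\sum_i\mathbb E[\varphi_i(\theta)\varphi_i(\theta')]\le CN/K\qquad\text{if }\|\theta-\theta'\|\ge K^2r_0/2.\tag{14}$$

At most one bad component spans a line at angle less than $\pi/(2K)$ to $\theta-\theta'$. That component and the good samples together contribute $O(N/K)$.

For any other component $\beta$, the parallelogram spanned by $\beta-\theta$ and $\beta-\theta'$ has area at least

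$$\|\theta-\theta'\|(1/K-3\rho)\ge Kr_0/4.$$

The joint density of the two residuals is then at most $C/(Kr_0)$. Both lie in $[-r_0,r_0]$ with probability at most $Cr_0/K$. Summing proves (14).

**Step III: a deep point exists.** Let $\mathcal T$ be a maximal $K^2r_0$-separated subset of the ball of radius $\rho/2$ concentric with $\mathcal B$. Since $\rho/p\ge\eta^{-1/2}$, for small $c_2$ we have

$$|\mathcal T|\ge\big(\rho/(2K^2r_0)\big)^d\ge e^{D/5}.$$

Let $W=\max_{\mathcal T}X$. For $\lambda=c_3\eta$, with $c_3$ a small constant, put

$$Y_\theta=\frac{e^{\lambda X(\theta)}}{\mathbb Ee^{\lambda X(\theta)}},\qquad Y=\frac1{|\mathcal T|}\sum_{\theta\in\mathcal T}Y_\theta.$$

Since $0\le e^{\lambda\varphi_i}-1\le2\lambda\varphi_i$, independence gives

$$\mathbb E[Y_\theta Y_{\theta'}]\le\prod_i\big(1+4\lambda^2\mathbb E[\varphi_i(\theta)\varphi_i(\theta')]\big).$$

Now $\lambda^2N=c_3^2D$. For small $c_3$, equations (13) and (14) imply

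$$\mathbb EY^2\le e^{Cc_3^2D}/|\mathcal T|+e^{CD/K}\le2e^{CD/K}.$$

As $\mathbb EY=1$, the Paley–Zygmund inequality gives $\Pr(Y\ge1/2)\ge\frac18e^{-CD/K}$.

The inequality $e^y\ge1+y+y^2/3$ for $|y|\le1$, together with (13), gives $\log\mathbb Ee^{\lambda X(\theta)}\ge c\lambda^2N$. So $Y\ge1/2$ implies $\lambda W\ge c\lambda^2N-\log2$. Since $D$ is large, there is a constant $b>0$, depending only on $\alpha$, with

$$\Pr(W\ge4bN\eta)\ge\tfrac18e^{-CD/K}.\tag{15}$$

We now use Theorems 1.1 and 1.2 of Klein & Rio (2005). Let $W$ be the maximum of finitely many sums $\sum_if_i^\theta(z_i)$, where the $z_i$ are independent and all summands are centered with values in $[-1,1]$. If every sum has variance at most $V$, then each of $\Pr(W\ge\mathbb EW+y)$ and $\Pr(W\le\mathbb EW-y)$ is at most

$$\exp\Big(-\frac{y^2}{2V+4\mathbb EW+3y}\Big).$$

Here $V\le CN$. If $\mathbb EW<3bN\eta$, the upper tail bound makes the probability in (15) at most $e^{-cD}$. This is a contradiction when $K$ and $D$ are large. Hence $\mathbb EW\ge3bN\eta$. The lower tail bound with $y=\mathbb EW/3$ gives

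$$\Pr(W\ge2bN\eta)\ge1-e^{-cD}.\tag{16}$$

**Step IV: rounding to a coarse net.** Let $\mathcal N$ be an $\varepsilon r_0$-net in $\mathcal B$ of size at most $e^{CD}$. Let $\mathcal N_\gamma$ be a maximal $\gamma r_0$-separated subset of $\mathcal N$.

The pairs $((\theta,0),r_0)$ with $\theta\in\mathcal B$ are light for the full sample, and $\varphi_i$ is a difference of two of the functions $f_i$. Lemma 4 therefore shows that rounding to $\mathcal N$ changes $X$ by at most $CD$, uniformly, except with probability $e^{-D}$.

For $\theta,\theta'\in\mathcal N$ at distance at most $\gamma r_0$, the same lemma gives

$$\sum_i\mathbb E(\varphi_i(\theta)-\varphi_i(\theta'))^2\le\sum_i\mathbb E|\varphi_i(\theta)-\varphi_i(\theta')|\le C\gamma N.$$

Apply Bernstein's inequality to all such pairs. Except with probability $2e^{-D}$ in total, every $\theta\in\mathcal B$ has a point $\hat\theta\in\mathcal N_\gamma$ within distance $r_0$ such that

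$$|X(\theta)-X(\hat\theta)|\le C(\sqrt\gamma+\eta)N\eta\le bN\eta/2.\tag{17}$$

The last inequality holds for small $\gamma$ and $c_2$.

**Step V: deep points do not form chains.** A *chain* is a $K$-tuple in $\mathcal N_\gamma$ whose pairwise distances lie in $[K^2r_0/2,\,3K^3r_0]$. Once its first point is chosen, each other point has at most $(7K^3/\gamma)^d$ choices. For small $c_2$ we have $Kd\log(7K^3/\gamma)\le D$. There are thus at most $e^{CD}$ chains, with $C$ independent of $K$.

By (13) and (14), the sum of $X$ over a chain has variance at most $CKN$. Its independent summands are bounded by $K$. By Bernstein's inequality, except with probability $e^{-D}$, every chain satisfies

$$\sum_{j=1}^KX(\hat\theta^j)\le C(\sqrt K+K\eta)N\eta<KbN\eta,\tag{18}$$

provided $K$ is large and $c_2$ is small.

**Putting things together.** By (16), choose $\theta_0\in\mathcal T$ with $X(\theta_0)\ge2bN\eta$. For small $c_2$, the ball of radius $K^3r_0$ about $\theta_0$ lies in $\mathcal B$.

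Suppose that a run from $\theta_0$ leaves this ball. By (1), its path contains points $\theta^1,\dots,\theta^K$ with

$$\|\theta^j-\theta_0\|=jK^2r_0,\qquad L(\theta^j)\le L(\theta_0).$$

Choose $B$ so large that (12) gives $X(\theta^j)\ge\frac32bN\eta$. By (17), the rounded points form a chain on which $X\ge bN\eta$. This contradicts (18), so the run stays in $\mathcal B$. The total failure probability is at most $e^{-cD}$, which completes the proof of (a).

### C.3 BIAS AND NOISE

Place all bad samples at $e_1$. The condition on $n$ gives $\varepsilon\le\eta\le p$, so $\rho_1=c_1$. Consider a fixed point with $\|\theta\|\le c_1/2$, and take $\sigma\le c_1/2$.

We have $r\ge c\min\{\sigma,p\}$. By the condition on $n$, the error in (5) is therefore an arbitrarily small multiple of $r^3$. The bad samples contribute a vector of norm at least $cr^3$ to (5). The good samples contribute one of norm at most $pr^3\|\theta\|/s^3$. At a fixed point $G=0$, so

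$$\|\theta\|\ge cs^3/p\ge c\sigma^3/p.$$

Since $\|\theta\|\le s$, this also forces $\sigma^2\le s^2\le Cp$. Both assertions of (b) follow.

### C.4 NUMBER OF ITERATIONS

Split the bad samples as evenly as possible between $e_1$ and $e_2$. By (1) and (11), all iterates have norm below $2\delta_0$.

On the annulus $\delta_0/2\le\|\theta\|\le2\delta_0$ we have $r\asymp p$. The unit vectors $\hat v_1,\hat v_2$ along $e_1-\theta$ and $e_2-\theta$ satisfy $|\hat v_1^\top\hat v_2|\le1/2$. By (6),

$$H\succeq cp\,(2I_d-\hat v_1\hat v_1^\top-\hat v_2\hat v_2^\top)-Cp\eta I_d\succeq c'pI_d.$$

Equations (8) and (10) give $\|G\|\le Cp(p/\delta_0)^3\delta_0$. Each update from the annulus therefore has length at most $C(p/\delta_0)^3\delta_0$. Covering the distance $\delta_0/2$ takes at least $c(\delta_0/p)^3$ rounds, which proves (c). ∎
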